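# An index criterion for the solvability of the linear discrete Coulomb friction problem

Claude

*Autonomous unpublished manuscript*

**Key words** contact mechanics, Coulomb friction, Painlevé's problem, self-stress, topological degree, second-order cones

**MSC (2020)** 70F40, 74M10, 90C33, 47H11

We study the existence of solutions to the time-discretized contact problem with Coulomb friction in finite dimension. The existence condition of Klarbring and Pang, which contains that of Acary, Cadoux, Lemaréchal and Malick, constrains every self-equilibrated reaction in the friction cones. We show that it is enough to exclude special ones, called wedges. If non-penetration is feasible, and no wedge appears while the friction coefficients are scaled from zero to their actual values, then a solution exists for every positive definite mass matrix and every load. In particular, below an explicit positive friction threshold, feasibility is necessary and sufficient.

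More generally, every system without wedges has an integer index, and a nonzero index implies existence. For almost all imposed velocities and friction coefficients we prove a converse: the index is nonzero if and only if the system, and each of its extensions by free contact points, is solvable for all positive definite mass matrices and all loads.

## 1 Introduction, motivations

A time-stepping scheme for a mechanical system with $m$ degrees of freedom and $n$ frictional contacts leads to the incremental problem

$$Mv+f=H^\top r,\qquad u=Hv+w,\qquad (u^i,r^i)\in\mathcal C(e^i,\mu^i)\quad(i=1,\dots,n).\tag{1.1}$$

Here $v$ is the generalized velocity, $u$ and $r$ collect the relative velocities and the impulses at the contacts, and $\mathcal C$ is the Signorini–Coulomb law recalled in §2. Examples of Painlevé type show that (1.1) may have no solution even when penetration can be avoided. We ask which kinematic data $(H,w,\mu)$ guarantee a solution whatever the mass matrix $M$ and the load $f$.

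**Known existence results.** Existence is classical for finite element models in which $H$ has full row rank [Has83], and for faceted friction cones with motionless obstacles [ST96]. For general data, let $L$ be the product of the friction cones and $L^*$ its dual. Acary, Cadoux, Lemaréchal and Malick [ACLM11, Thm 4.6] prove existence for symmetric positive definite $M$ when some $Hv+w$ lies in $L^*$, strictly so at the frictional contacts. Their formulation remains a basis for solvers, see for instance [SFAP26].

To our knowledge, the most tolerant condition of this kind is due to Klarbring and Pang [KP98]; see also [PS99]. By [ACLM11, Prop. 4.7], it reads

$$w^\top r\ge 0\ \text{ for all } r\in\operatorname{Ker}H^\top\cap L,\qquad\text{i.e.}\qquad w\in\operatorname{cl}(\operatorname{Im}H+L^*).\tag{KP}$$

Up to a closure, (KP) asks for a motion in which every sliding contact opens in proportion to its slip. A tightly confined system driven by moving walls may have no such motion, however small the friction, and yet be solvable for all loads.

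**Related techniques.** The compliance used below is the projection of Alart and Curnier [AC91]. Regularizing and then normalizing an unbounded sequence is the method of [KP98, PS99]. Surjectivity criteria for contact operators are studied in [Ala93]. Our index is an analogue of the local degree of a linear complementarity problem [CPS92, Ch. 6], [Gow93].

Using Hopf's theorem to show that a degree test is optimal is a known idea. It appears in [FK15] for systems of equations. It also appears in [GW05] for Nash equilibria, where, as here, the problem must be enlarged for the converse to hold. Our approximation by ramp functions follows the trigonometric route of [HSW89].

**Contributions and outline of the paper.** We obtain:

1. an existence theorem under a kinematic assumption strictly weaker than (KP), with a bound on the reactions (Theorem 4.1);
2. for almost all $(w,\mu)$, a necessary and sufficient condition for (1.1) to be solvable for all symmetric positive definite $M$ and all $f$, and to remain so when free contact points are added (Theorem 4.5);
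3. a threshold $\mu_c(H)>0$ below which, for positive definite $M$, problem (1.1) is solvable exactly when non-penetration is feasible (Corollary 5.1);
4. a mechanical example in which the index is computed and yields existence at arbitrarily large friction, although (KP) fails (Proposition 5.3).

Section 2 sets up the model and §3 constructs the index. The two theorems are proved in §4 and applied in §5.

## 2 Discrete-time frictional contact, jams and wedges

### 2.1 Incremental problem, self-equilibrated reactions

The space dimension is $d\ge2$, with $H\in\mathbb R^{nd\times m}$, $w\in\mathbb R^{nd}$ and $\mu\in\mathbb R^n_+$. The unit normals $e^i\in\mathbb R^d$ are fixed, and we call $\Sigma=(H,w,\mu)$ a *system*. At a contact with normal $e$, write $x_N=x^\top e$ and $x_T=x-x_Ne$. For one contact, $(u,r)\in\mathcal C(e,\mu)$ means

$$0\le u_N\perp r_N\ge0,\qquad \|r_T\|\le\mu r_N,\qquad r_T^\top u_T=-\mu r_N\|u_T\|.\tag{2.1}$$

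This is the usual alternative between take-off, sticking and sliding. In particular, $r_T=-\mu r_Nu_T/\|u_T\|$ when $u_T\ne0$, and $r_N>0$ when $r\neq0$.

We write $(u,r)\in\mathcal C_\mu$ when (2.1) holds at all contacts. This relation is closed in $(u,r,\mu)$, and it implies

$$r^\top u=-\sum_i\|r_T^i\|\,\|u_T^i\|\le0.\tag{2.2}$$

Set $u(v):=Hv+w$ and

$$P:=\{v: u(v)^i_N\ge0\ \text{for all } i\},\qquad R(v):=\{r:(u(v),r)\in\mathcal C_\mu\}.$$

The set $R(v)$ is empty for $v\notin P$. For $v\in P$ it is a closed convex subcone of $L=\{r: r_N^i\ge0,\ \|r^i_T\|\le\mu^ir^i_N \text{ for all } i\}$. Problem (1.1) is the case $\Phi(v)=Mv+f$ of

$$\Phi(v)=H^\top r,\qquad r\in R(v).\tag{2.3}$$

We call $\Phi:\mathbb R^m\to\mathbb R^m$ a *coercive field* if it is continuous and, for some $\alpha,\beta>0$,

$$\Phi(v)^\top v\ge\alpha\|v\|^2-\beta,\qquad\|\Phi(v)\|\le\beta(1+\|v\|)\qquad\text{for all }v.\tag{2.4}$$

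This covers $Mv+f$ for any positive definite $M$, symmetric or not.

**Definition 2.1** (Jams and wedges) A set $S$ of contacts is *releasable* if some $z\in\mathbb R^m$ satisfies $(Hz)^i_N>0$ for all $i\in S$. A *jam* is a pair $(v,r)$ with $r\in R(v)$, $r\ne0$ and $H^\top r=0$. A *wedge* is a jam such that $w^\top r<0$ and the support $\{i:r^i\neq0\}$ is releasable.

For a jam, $w^\top r=u(v)^\top r$. A wedge is therefore a self-stress that obeys Coulomb's law at an admissible velocity, dissipates energy, and is carried by contacts that could all be opened together. Neither notion involves $M$ or $f$.

### 2.2 Illustration: a disc among moving belts

A unit disc is enclosed in a regular polygon with $n\ge3$ sides, indexed modulo $n$. Side $i$ is a belt running at speed $b^i$, and all sides have the same friction coefficient $\mu>0$. Put $\varphi=\pi/n$, and let $x^\perp$ be the rotation of $x$ by $+\pi/2$. The inward normal $e^{i+1}$ is the rotation of $e^i$ by $2\varphi$, and the tangent is $t^i=-(e^i)^\perp$.

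With $v=(x,\omega)\in\mathbb R^2\times\mathbb R$ the translational and angular velocities, the kinematics are

$$u_N^i=x^\top e^i+\gamma,\qquad u^i_T=s^it^i,\qquad s^i=x^\top t^i+\omega-b^i,$$

where $\gamma>0$ is the clearance divided by the time step. Then $H^\top r=(\sum_ir^i,\sum_i (t^i)^\top r^i)$ consists of the resultant and the torque.

The set $P$ is the product of a regular polygon with $\mathbb R$. Let $g^i$ be the unit bisector of $e^i$ and $e^{i+1}$. At the corner $x=-\gamma g^i/\cos\varphi$, contacts $i$ and $i+1$ are closed, and

$$s^{i+1}-s^i=\Delta^i:=b^i-b^{i+1}-2\gamma\tan\varphi .$$

We assume that no $\Delta^i$ vanishes. We call corner $i$ a *nip* if $\Delta^i>0$: there the belts draw the disc into the corner. The number of nips can be any integer from $0$ to $n-1$.

At corner $i$, write $r^i=\lambda e^i+\tau t^i$, $r^{i+1}=\lambda'e^{i+1}+\tau't^{i+1}$ and $\sigma=\operatorname{sign}\Delta^i$. Since $\sigma s^i<0$ or $\sigma s^{i+1}>0$, Coulomb's law gives

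$$\tau=\sigma\mu\lambda\quad\text{or}\quad\tau'=-\sigma\mu\lambda'.\tag{2.5}$$

If the torque $\tau+\tau'$ is zero, then $|\tau|\le\mu\min(\lambda,\lambda')$, and (2.5) forces $\tau=\sigma\mu\min(\lambda,\lambda')$. The resultant is then

$$\lambda e^i+\lambda'e^{i+1}-2\sigma\mu\sin\varphi\,\min(\lambda,\lambda')\,g^i.\tag{2.6}$$

Its component along $(g^i)^\perp$ is $(\lambda'-\lambda)\sin\varphi$. For $\lambda=\lambda'$ the resultant equals $2\lambda(\cos\varphi-\sigma\mu\sin\varphi)g^i$. A single contact carries no self-stress, so this system has no jam when $\mu\ne\cot\varphi$.

## 3 Index formulation

### 3.1 Notation and recalls of degree theory

Let $\Omega\subset\mathbb R^m$ be open and let $\Psi:\Omega\to\mathbb R^m$ be continuous with a compact zero set. The Brouwer degree $\deg(\Psi,\Omega)$ at the value $0$ has the following properties [Dei85, Ch. 1].

- It is $0$ if $\Psi$ has no zero, and it is $1$ for $\Psi(v)=v-v_0$ with $v_0\in\Omega$.
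- It is unchanged when $\Omega$ is replaced by an open subset containing all the zeros (excision).
- It is invariant under homotopies whose zeros stay in a compact subset of $\Omega$.
- It is multiplicative for Cartesian products of maps.

We also use **Hopf's theorem** [Hir76, Ch. 5]. Let $D$ be compact and convex with nonempty interior, and let $\Psi:D\to\mathbb R^m$ be continuous with no zero on $\partial D$. If $\deg(\Psi,\operatorname{int}D)=0$, then $\Psi|_{\partial D}$ extends to a continuous map on $D$ without zeros.

### 3.2 Compliant contacts and bounds on the reactions

Write $a_+=\max(a,0)$. For $u\in\mathbb R^{nd}$, define $\xi=\Pi_\mu(u)$ as follows: $\xi^i_N=(-u_N^i)_+$, and $\xi_T^i$ is the projection of $-u_T^i$ onto the ball of radius $\mu^i\xi^i_N$ centered at $0$. This map is continuous in $(u,\mu)$. Inspection of (2.1) shows that

$$(u+\xi,\,t\xi)\in\mathcal C_\mu\ \text{ for all }t\ge0,\qquad\text{and hence}\qquad \xi^\top u\le0.\tag{3.1}$$

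Set $\xi_\mu(v):=\Pi_\mu(u(v))$, and measure the penetration by

$$p(v):=\Big(\sum_i(-u(v)^i_N)_+^2\Big)^{1/2}.$$

Then $p(v)\le\|\xi_\mu(v)\|\le(1+\max_i\mu^i)\,p(v)$.

In the first lemma, the velocities $v_k$ need not be bounded.

**Lemma 3.1** (Limit self-stresses) *Let $(u(v_k)+q_k,r_k)\in\mathcal C_{\mu_k}$, where $q_k\to0$, $\mu_k\to\mu$, $r_k\to r$ and $H^\top r=0$. Then $r^\top(w+q_k)\le0$ for large $k$, and $(u(v),r)\in\mathcal C_\mu$ for some $v\in P$.*

*Proof.* Put $y_k=u(v_k)+q_k$. Let $S$ be the support of $r$, and let $S'=\{i\in S:\mu^i>0\}$. For $i\in S$ we have $r^i_N>0$, so $y^i_{k,N}=0$ for large $k$. For $i\in S\setminus S'$ we have $r_T^i=0$. For $i\in S'$ and large $k$, (2.1) gives

$$(r^i_T)^\top y^i_{k,T}\le\big(-\mu_k^ir^i_{k,N}+\|r^i_T-r^i_{k,T}\|\big)\|y^i_{k,T}\|\le-\tfrac12\mu^ir^i_N\|y^i_{k,T}\|.$$

Summing and using $H^\top r=0$, we get

$$r^\top(w+q_k)=r^\top y_k\le-\tfrac12\sum_{i\in S'}\mu^ir_N^i\|y^i_{k,T}\|.$$

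This proves the first claim. It also shows that $y^i_{k,T}$ is bounded for $i\in S'$.

Let $a_k\in\mathbb R^{nd}$ have the blocks $y^i_{k,T}$ for $i\in S'$, and zero blocks elsewhere. Along a subsequence, $a_k\to a$. For large $k$, the vector $y_k-a_k$ lies in the polyhedral cone

$$Y=\{y:\ y^i_N=0\ (i\in S),\quad y^i_T=0\ (i\in S'),\quad y_N^i\ge0\ (i\notin S)\}.$$

Thus $w+q_k-a_k\in Y+\operatorname{Im}H$. This cone is polyhedral, hence closed, so there is $v$ with $u(v)-a\in Y$.

It remains to check (2.1) for $(u(v),r)$. For $i\in S'$ it follows by passing to the limit, since $y_k^i\to u(v)^i$. For $i\in S\setminus S'$ we have $u(v)_N^i=0$, $\mu^i=0$ and $r^i_T=0$. For $i\notin S$ we have $r^i=0$ and $u(v)^i_N\ge0$. ∎

**Lemma 3.2** (Control of the reactions)

*(a) If $\Sigma$ has no jam, there is $\kappa>0$ such that $\|r\|\le\kappa\|H^\top r\|$ for all $v$ and all $r\in R(v)$.*

*(b) Let $\mathcal M\subset\mathbb R^n_+$ be compact, and assume that $(H,w,\mu)$ has no wedge for any $\mu\in\mathcal M$. Then there are $\delta,\kappa>0$ such that*

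$$\|\xi_\mu(v)\|\le\kappa\|H^\top\xi_\mu(v)\|\qquad\text{whenever }\mu\in\mathcal M\text{ and }p(v)\le\delta.$$

*Proof.* (a) Otherwise there are unit vectors $r_k\in R(v_k)$ converging to some $r\in\operatorname{Ker}H^\top$. Lemma 3.1 with $q_k=0$ produces a jam.

(b) Otherwise there are $v_k$ and $\mu_k\to\mu\in\mathcal M$ such that the vectors $q_k:=\xi_{\mu_k}(v_k)$ are nonzero and tend to $0$, while $r_k:=q_k/\|q_k\|$ tends to some $r\in\operatorname{Ker}H^\top$. By (3.1), Lemma 3.1 applies. It gives a jam $(v,r)$ of $(H,w,\mu)$ and, for large $k$,

$$w^\top r\le-r^\top q_k=-\|q_k\|\,r^\top r_k<0 .$$

For large $k$ and all $i$ in the support of $r$, we have $q^i_{k,N}>0$, so $u(v_k)^i_N<0\le u(v)^i_N$. Hence $z=v-v_k$ releases this support. The jam is a wedge, which is a contradiction. ∎

**Lemma 3.3** (Boundedness) *There is $\rho>0$, depending only on $\alpha,\beta,\kappa$ and $\|w\|$, with the following property. If $\Phi$ satisfies (2.4), and*

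$$\Phi(v)=H^\top r,\qquad r^\top u(v)\le0,\qquad\|r\|\le\kappa\|H^\top r\|,$$

*then $\|v\|+\|r\|\le\rho$. In particular, for a system without jams this bounds all the solutions of (2.3).*

*Proof.* We have $\|r\|\le\kappa\beta(1+\|v\|)$, and

$$\alpha\|v\|^2-\beta\le r^\top Hv\le-r^\top w\le\kappa\beta\|w\|(1+\|v\|).$$

The last statement follows from (2.2) and Lemma 3.2(a). ∎

### 3.3 The index of a system

Let $\Sigma$ have no wedge. Take $\delta,\kappa$ from Lemma 3.2(b) and let $\Omega_\delta=\{v:p(v)<\delta\}$. For a coercive field $\Phi$ and $\varepsilon>0$, set

$$\Psi_\varepsilon(v):=\Phi(v)-\varepsilon^{-1}H^\top\xi_\mu(v).$$

The zeros of $\Psi_\varepsilon$ are the solutions of the problem with contacts of stiffness $1/\varepsilon$.

**Proposition 3.4** (Definition and properties of the index) *For small $\varepsilon>0$, the integer*

$$\operatorname{ind}\Sigma:=\deg(\Psi_\varepsilon,\Omega_\delta)$$

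*is well defined, and it does not depend on $\varepsilon$, $\delta$ or $\Phi$. Moreover:*

*(a) It is constant along any continuous path of friction coefficients on which there is no wedge.*

*(b) If $P\ne\emptyset$, then $(H,w,0)$ has no wedge and has index $1$.*

*(c) Let $\varepsilon_k\to0$, and let $v_k\in\Omega_\delta$ be a zero of $\Psi_{\varepsilon_k}$. Then the sequence $(v_k,\xi_\mu(v_k)/\varepsilon_k)$ is bounded. Its cluster points solve (2.3) and satisfy $\|r\|\le\kappa\|H^\top r\|$.*

*Proof.* Let $v\in\Omega_\delta$ be a zero of $\Psi_\varepsilon$, and put $r=\xi_\mu(v)/\varepsilon$. By (3.1) and Lemma 3.2(b), Lemma 3.3 applies, so

$$\|v\|+\|r\|\le\rho,\qquad p(v)\le\varepsilon\rho.\tag{3.2}$$

For $\varepsilon<\delta/\rho$ the zeros thus lie in a compact subset of $\Omega_\delta$, and the degree is defined. By (3.2), homotopy invariance gives independence of $\varepsilon$, and excision gives independence of $\delta$.

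The convex combinations of two coercive fields satisfy (2.4) with common constants. So (3.2) holds uniformly along this homotopy, which gives independence of $\Phi$. The same argument proves (a), with $\mathcal M$ the image of the path.

For (b), a frictionless jam has $w^\top r=0$ by (2.2), so it is not a wedge. Take $v_0\in P$ and $\Phi(v)=v-v_0$. Since $\xi_0(v)$ is purely normal,

$$(v-v_0)^\top H^\top\xi_0(v)=\xi_0(v)^\top u(v)-\xi_0(v)^\top u(v_0)\le0 .$$

Hence $v-v_0-t\varepsilon^{-1}H^\top\xi_0(v)$ vanishes only at $v_0$ for every $t\in[0,1]$, and the degree is $1$.

For (c), use (3.2) and pass to the limit in $(u(v)+\varepsilon r,r)\in\mathcal C_\mu$, which is (3.1). ∎

The next result shows that the index is defined for almost all data.

**Proposition 3.5** (Jams are exceptional) *For every $H$, the set of $(w,\mu)\in\mathbb R^{nd}\times\mathbb R^n_+$ such that $(H,w,\mu)$ has a jam has Lebesgue measure zero.*

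*Proof.* We may discard the data with some $\mu^i=0$. Fix sets of contacts $S_1\subset S$. Consider the jams with support $S$ and $\|r\|=1$ for which $S_1=\{i\in S:u^i_T\ne0\}$, where $u=u(v)$. They satisfy $u^i=0$ for $i\in S\setminus S_1$, and

$$u^i=-a^ir_T^i\ \text{ with }a^i>0,\qquad\mu^i=\|r^i_T\|/r_N^i\qquad(i\in S_1).$$

Let $V=\{r\in\operatorname{Ker}H^\top:r^i=0\text{ for }i\notin S\}$, and let $Q$ be the orthogonal projector onto $V$. Then $Qw=Qu$, and $Qu$ depends only on the blocks $u^i$ with $i\in S$.

Hence $(Qw,(\mu^i)_{i\in S_1})\in V\times\mathbb R^{S_1}$ is a locally Lipschitz function of $(r,a)$. The pair $(r,a)$ ranges in an open subset of the product of the unit sphere of $V$ with $\mathbb R^{S_1}$. This manifold has one dimension less than the target, so its image is a null set. The preimage of that set under the surjective linear map $(w,\mu)\mapsto(Qw,(\mu^i)_{i\in S_1})$ is also null. There are finitely many pairs $(S,S_1)$, and the result follows. ∎

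## 4 Existence of solutions, and a converse

### 4.1 Sufficient conditions

The assumption that replaces (KP) is

$$P\ne\emptyset,\quad\text{and }(H,w,\theta\mu)\text{ has no wedge for any }\theta\in\,]0,1].\tag{W}$$

**Theorem 4.1** (Existence) *Assumption (W) implies $\operatorname{ind}\Sigma=1$. More generally, let $\Sigma$ have no wedge and let $\operatorname{ind}\Sigma\ne0$. Then (2.3) has a solution in each of the following cases:*

*(a) $\Phi$ is a coercive field, for instance $\Phi(v)=Mv+f$ with $M$ positive definite and $f$ arbitrary;*

*(b) $\Phi(v)=Mv+f$, where $M$ is symmetric positive semidefinite and*

$$f^\top z\ge0\quad\text{for all }z\in\operatorname{Ker}M\text{ such that }(Hz)^i_N\ge0\text{ for all }i.\tag{4.1}$$

*The solution can be chosen with $\|r\|\le\kappa\|\Phi(v)\|$, where $\kappa$ depends only on $\Sigma$.*

*Proof.* The first statement follows from Proposition 3.4(a) and (b). If the index is nonzero, then $\Psi_\varepsilon$ has a zero in $\Omega_\delta$ for all small $\varepsilon$. Case (a), with the bound, now follows from Proposition 3.4(c).

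In case (b), apply (a) to get $v_k$ and $r_k\in R(v_k)$ with

$$Mv_k+v_k/k+f=H^\top r_k,\qquad\|r_k\|\le\kappa\|H^\top r_k\|=O(1+\|v_k\|).\tag{4.2}$$

If $(v_k)$ is bounded, any cluster point of $(v_k,r_k)$ is the required solution. Otherwise, extract a subsequence with $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to z$.

By (2.2) and (4.2), $v_k^\top Mv_k\le-f^\top v_k-w^\top r_k=O(\|v_k\|)$, so $Mz=0$. Since $v_k\in P$, we also have $(Hz)^i_N\ge0$ for all $i$. Multiplying (4.2) by $z$ and using (4.1), we obtain for large $k$

$$(Hz)^\top r_k=z^\top v_k/k+f^\top z>0 .$$

On the other hand, $u(v_k)/\|v_k\|\to Hz$, and we can examine the contacts one by one.

- If $(Hz)_N^i>0$, then $r^i_k=0$ for large $k$.
- If $(Hz)^i_N=0$ and $(Hz)^i_T\ne0$, then for large $k$ we have $u(v_k)_T^{i\,\top}(Hz)^i_T>0$, and $r_{k,T}^i$ is a nonpositive multiple of $u(v_k)^i_T$.
- If $(Hz)^i=0$, the contact does not contribute.

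Hence $(Hz)^\top r_k\le0$ for large $k$, which is a contradiction. ∎

### 4.2 Applying Hopf's theorem

Fix a number $\nu>0$ and a unit vector $e\in\mathbb R^d$. A *free contact point* has $d$ degrees of freedom of its own, and touches a motionless plane with normal $e$ and friction coefficient $\nu$. Adding $\ell$ such points to $\Sigma$ gives the system

$$\Sigma_\ell:=\left(\begin{bmatrix}H&0\\0&I_{\ell d}\end{bmatrix},\ \begin{bmatrix}w\\0\end{bmatrix},\ (\mu,\nu,\dots,\nu)\right).$$

The new points are kinematically independent of $\Sigma$. They interact with it only through the matrix $M$, as the nodes of an attached elastic body would.

We show that a system without jams and of index zero has an extension for which some instance of (1.1) is unsolvable. We first construct a nonlinear field without solution, then make it piecewise affine, and finally generate it with free contact points.

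**Lemma 4.2** (A field without solution) *If $\Sigma$ has no jam and $\operatorname{ind}\Sigma=0$, there is a bounded continuous map $b$ such that (2.3) has no solution for $\Phi(v)=v+b(v)$.*

*Proof. Step 1: a field opposed to all reactions.* Let $R_1(v)=\{r\in R(v):\sum_ir_N^i=1\}$. These sets are convex, possibly empty, and contained in a fixed compact set. The multifunction $R_1$ has a closed graph. By Lemma 3.2(a), there is $c>0$ such that $\|H^\top r\|\ge2c$ on every $R_1(v)$.

If $R_1(v)\neq\emptyset$, let $g$ be the point of least norm in $H^\top R_1(v)$ and put $z_v=-g/\|g\|$. Otherwise put $z_v=0$. In both cases $z_v^\top H^\top r\le-2c$ for all $r\in R_1(v)$. By compactness and closedness of the graph, $z_v^\top H^\top r\le -c$ for all $r\in R_1(v')$ and all $v'$ near $v$.

A partition of unity now gives a continuous map $z$ on $\mathbb R^m$, with $\|z\|\le1$ and $z(v)^\top H^\top r\le-c$ on $R_1(v)$. On these sets we also have $v^\top H^\top r\le-w^\top r$, which is bounded above independently of $v$. So for a large constant $\Lambda$, the coercive field $\Phi_0(v)=v+\Lambda z(v)$ satisfies

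$$\Phi_0(v)^\top H^\top r<0\qquad\text{for all }v\text{ and all }r\in R(v)\setminus\{0\}.\tag{4.3}$$

*Step 2: its degree.* Let $U=\{v:u(v)^i_N>0\text{ for all }i\}$, which is open and convex. For $v\in P\setminus U$, the cone $R(v)$ contains a nonzero element, so (4.3) excludes $\Phi_0(v)=0$. It also excludes $\Phi_0(v)=H^\top r$ with $r\in R(v)\setminus\{0\}$. On $U$ we have $R(v)=\{0\}$.

The solutions of (2.3) for $\Phi_0$ are therefore the pairs $(v,0)$ with $v\in Z:=\{v\in P:\Phi_0(v)=0\}$, and $Z$ is a compact subset of $U$. By Proposition 3.4(c) applied to $\Phi_0$, for small $\varepsilon$ all the zeros of $\Psi_\varepsilon$ in $\Omega_\delta$ lie in $U$. There $\Psi_\varepsilon=\Phi_0$, and excision gives

$$\operatorname{ind}\Sigma=\deg(\Phi_0,U).\tag{4.4}$$

*Step 3: removing the zeros.* If $Z$ is empty, take $\Phi=\Phi_0$. Otherwise choose a compact convex set $D\subset U$ with $Z\subset\operatorname{int}D$. The degree in (4.4) is zero, so by Hopf's theorem we can modify $\Phi_0$ in $\operatorname{int}D$ into a continuous field $\Phi$ with no zero in $D$. For this field (2.3) has no solution, and $\Phi(v)-v$ is bounded. ∎

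**Lemma 4.3** (Ramp functions) *In Lemma 4.2, the bounded map $b$ can be taken of the form*

$$b(v)=\sum_{j=1}^\ell\lambda_j(v)\,h_j,\qquad\lambda_j(v)=(\gamma_j-a_j^\top v)_+,\tag{4.5}$$

*with $a_j,h_j\in\mathbb R^m$ and $\gamma_j\in\mathbb R$.*

*Proof.* Let $b_0$ be given by Lemma 4.2, and let $B=\sup\|b_0\|$. The fields $v+b(v)$ with $b$ continuous and

$$\|b(v)\|\le B+2+\|v\|/2\quad\text{for all }v\tag{4.6}$$

satisfy (2.4) with common constants. By Lemma 3.3, all their solutions lie in one compact set $\{(v,r):r\in R(v),\ \|v\|+\|r\|\le\rho\}$. On this set, $\|v+b_0(v)-H^\top r\|>2\eta$ for some $\eta\in\,]0,1]$. It therefore suffices to find a bounded map (4.5) that satisfies (4.6) and is within $2\eta$ of $b_0$ on the ball $\|v\|\le\rho$.

Multiply $b_0$ by a cut-off function with values in $[0,1]$, equal to $1$ on this ball, and extend the result periodically from a large cube. By Weierstrass's theorem, the periodic map is uniformly within $\eta$ of a finite sum

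$$b_1(v)=\sum_s\cos(k_s^\top v+\phi_s)\,g_s,\qquad k_s,g_s\in\mathbb R^m .$$

For any $\eta'>0$ there is a continuous, compactly supported, piecewise affine function $\psi$ with $|\psi(t)-\cos t|\le\eta'(1+|t|)$ on $\mathbb R$. Indeed, interpolate the cosine finely on $[-2/\eta',2/\eta']$ and keep $|\psi|\le1$ elsewhere.

Let $b$ be obtained from $b_1$ by replacing $\cos$ with $\psi$. For small $\eta'$,

$$\|b(v)-b_1(v)\|\le\min\Big\{\frac12,\frac{\eta}{1+\rho}\Big\}(1+\|v\|)\quad\text{for all }v,$$

which gives both required estimates. Finally, $\psi$ is bounded and is a finite linear combination of functions $t\mapsto(t_0-t)_+$. So $b$ is bounded and has the form (4.5). ∎

**Proposition 4.4** (A linear problem without solution) *If $\Sigma$ has no jam and $\operatorname{ind}\Sigma=0$, then problem (1.1) for $\Sigma_\ell$ has no solution for some $\ell$, some symmetric positive definite $M$ and some $f$.*

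*Proof.* Take $b$ as in (4.5). Choose a unit vector $t\perp e$, and put $c_j=-(h_j+a_j)/\nu$. Denote by $y^1,\dots,y^\ell\in\mathbb R^d$ the velocities of the new points. For $k\ge1$, consider the quadratic function

$$J_k(v,y)=\frac12\|v\|^2+\frac12\sum_{j=1}^\ell\Big[(y^j_N+\gamma_j-a_j^\top v)^2+k\,\big\|y_T^j+(k-c_j^\top v)\,t\big\|^2\Big].$$

Its homogeneous quadratic part is nonnegative and vanishes only at the origin. Hence $\nabla J_k(v,y)=M_k(v,y)+f_k$ with $M_k$ symmetric positive definite.

Suppose that (1.1) for $\Sigma_\ell$, $M_k$, $f_k$ has a solution, with reactions $r$ at the old contacts and $\zeta^j$ at the new ones. The equations for $y^j$ are

$$\zeta^j_N=y_N^j+\gamma_j-a_j^\top v,\qquad\zeta^j_T=ky^j_T+k(k-c_j^\top v)\,t .$$

Complementarity gives $\zeta^j_N=\lambda_j(v)$. By (2.1), $-y_T^j$ lies in the normal cone at $\zeta^j_T$ to the ball of radius $\nu\lambda_j(v)$. So $\zeta^j_T$ is the projection of $k(k-c_j^\top v)t$ onto that ball, that is,

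$$\zeta_T^j=\big(\nu\lambda_j(v)-\sigma_{jk}(v)\big)t,\qquad\sigma_{jk}(v):=\min\Big\{2\nu\lambda_j(v),\ \big(\nu\lambda_j(v)-k(k-c_j^\top v)\big)_+\Big\}.$$

The equation for $v$ is $v-\sum_j\big(\zeta^j_Na_j+(t^\top\zeta^j_T)c_j\big)=H^\top r$. By the choice of $c_j$, it says that $(v,r)$ solves (2.3) for the system $\Sigma$ and the field

$$\Phi_k(v)=v+b(v)+\sum_j\sigma_{jk}(v)\,c_j .$$

If $\sigma_{jk}(v)>0$, then $c_j^\top v>-\nu\lambda_j(v)/k$. Thus, for all $v$,

$$0\le\sigma_{jk}(v)\le2\nu\lambda_j(v),\qquad\sigma_{jk}(v)\,c_j^\top v\ge-2\nu^2\lambda_j(v)^2/k .$$

The map $b$ is bounded and the $\lambda_j$ grow at most linearly. So for large $k$ the fields $\Phi_k$ satisfy (2.4) with constants independent of $k$. By Lemma 3.3, $v$ lies in a ball independent of $k$. For large $k$, all the $\sigma_{jk}$ vanish on this ball. Then $(v,r)$ solves (2.3) for the field $v+b(v)$, contrary to Lemma 4.3. ∎

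**Theorem 4.5** (Main result) *Let $\Sigma=(H,w,\mu)$ have no jam; for each $H$, this holds for almost every $(w,\mu)$. The following properties are equivalent:*

*(i) $\operatorname{ind}\Sigma\ne0$;*

*(ii) problem (2.3) has a solution for every coercive field;*

*(iii) for every $\ell\ge0$, the linear problem (1.1) for $\Sigma_\ell$ has a solution for every symmetric positive definite $M$ and every $f$.*

*Proof.* The statement on almost every $(w,\mu)$ is Proposition 3.5. Theorem 4.1 gives (i)⇒(ii), Lemma 4.2 gives (ii)⇒(i), and Proposition 4.4 gives (iii)⇒(i).

To prove (i)⇒(iii), note that a self-stress of $\Sigma_\ell$ vanishes at the new contacts. Hence $\Sigma_\ell$ has no jam. Compute both indices with the identity field and the same small $\delta$ and $\varepsilon$, and consider the homotopy

$$(v,y)\mapsto\big(v-\varepsilon^{-1}H^\top\xi_\mu(v),\ \ y-t\,\varepsilon^{-1}\Pi_\nu(y)\big),\qquad t\in[0,1].$$

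By (3.1), $y^\top\Pi_\nu(y)\le0$, so the second component vanishes exactly when $y=0$. The zero set is therefore independent of $t$. Excision and the product property at $t=0$ give $\operatorname{ind}\Sigma_\ell=\operatorname{ind}\Sigma$. Now apply Theorem 4.1 to $\Sigma_\ell$. ∎

### 4.3 Comments on the assumptions

**Comparison with earlier conditions.** Assume (KP). Applying it to purely normal reactions gives $P\ne\emptyset$, by Farkas' lemma. A wedge of $(H,w,\theta\mu)$ would have $r\in\operatorname{Ker}H^\top\cap L$ and $w^\top r<0$, so there is none. Therefore

$$\text{assumption of [ACLM11]}\ \Longrightarrow\ \text{(KP)}\ \Longrightarrow\ \text{(W)}\ \Longrightarrow\ \text{no wedge and }\operatorname{ind}\Sigma\neq0 .$$

Section 5.3 shows that neither of the last two implications can be reversed.

For semidefinite $M$, the assumption of [KP98] splits into (KP) and the load condition (4.1), so Theorem 4.1(b) extends that case too. For symmetric positive definite $M$, every solution yields a fixed point of the mapping introduced in [ACLM11], by Theorem 3.3 there. Both conclusions of their main theorem thus hold under our assumptions.

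**Optimality.** Each condition in the chain above passes from $\Sigma$ to $\Sigma_\ell$. Consider any condition on $(H,w,\mu)$ that has this property and guarantees solvability for all symmetric positive definite $M$ and all $f$. By Theorem 4.5, it implies $\operatorname{ind}\Sigma\ne0$ for systems without jams. Within this class of conditions, the index criterion can be improved only on a null set of data.

**The extensions cannot be omitted from (iii).** Let $m=d=2$ and $\mu^i=1$. Let $P=\{v:n_i^\top v+1\ge0\}$ be a regular polygon with twelve consecutively numbered sides. Let $d_1,\dots,d_{12}$ be the unit vectors with polar angles $0,\frac\pi2,\dots,\frac{5\pi}2,3\pi,\frac{5\pi}2,\dots,\frac\pi2$.

Give contact $i$ the normal velocity $n_i^\top v+1$ and the slip $(d_i-n_i)^\top v-\Lambda$, where $\Lambda$ is so large that all slips are negative on $P$. The generalized reaction of contact $i$ is then a nonnegative multiple of $d_i$. Consecutive $d_i$ are orthogonal, so there is no jam.

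Go around $\partial P$, turning the reaction from $d_i$ to $d_{i+1}$ at each corner. Its angle rises by $3\pi$ and then comes back, so its winding number is zero. By (4.3) and (4.4), the index is zero.

Nevertheless, (1.1) is solvable for all $M$ and $f$. This is clear if $Mv+f$ vanishes in $P$. Otherwise its values on $P$ lie in an open half-plane, so its angle varies by less than $\pi$. That angle must then agree with the angle of the reaction, modulo $2\pi$, somewhere on $\partial P$.

## 5 Illustrations and discussion

### 5.1 Small friction: feasibility is enough

Define

$$\mu_c(H):=\min_S\ \sup\big\{t\ge0:\ \exists z\ \text{ with }(Hz)^i_N>t\|(Hz)^i_T\|\text{ for all }i\in S\big\},$$

where $S$ ranges over the nonempty releasable sets, and $\min\emptyset=+\infty$. There are finitely many such sets and each supremum is positive. So $\mu_c(H)>0$ for every matrix $H$.

**Corollary 5.1** (Feasibility and solvability) *Let $\max_i\mu^i<\mu_c(H)$. For every $w$, every $f$ and every positive definite $M$, problem (1.1) has a solution if and only if $P\neq\emptyset$.*

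*Proof.* Necessity is clear. Suppose that $(H,w,\theta\mu)$ has a wedge with support $S$, for some $\theta\le1$. Choose $z$ with $(Hz)^i_N>\mu^i\|(Hz)^i_T\|$ on $S$. Then

$$0=r^\top Hz\ge\sum_{i\in S}r_N^i\big((Hz)^i_N-\mu^i\|(Hz)^i_T\|\big)>0,$$

which is impossible. So (W) holds whenever $P\ne\emptyset$, and Theorem 4.1 applies. ∎

No rank or pointedness assumption is needed, and $P$ may have empty interior. For the Painlevé rod of [ACLM11, Ex. 2.1], at an angle $\vartheta\in\,]0,\pi/2[$, we find $\mu_c=\tan\vartheta$. This is exactly the value at which that example loses its solution.

### 5.2 A conic test that accounts for forced sliding

The convex condition $Hv+w\in L^*$ can be relaxed at contacts that must slide whenever they are closed.

**Corollary 5.2** (Relaxed conic condition) *Let $\underline s^i\ge0$ be such that $\|u(v)^i_T\|\ge \underline s^i$ whenever $v\in P$ and $u(v)^i_N=0$. Assume that, for some $c\in[0,1[$ and some $\bar u=H\bar v+w$,*

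$$\bar u^i_N\ge\mu^i\big(\|\bar u_T^i\|-c\,\underline s^i\big)_+\qquad(i=1,\dots,n).$$

*Then (W) holds.*

*Proof.* Clearly $\bar v\in P$. Let $(v,r)$ be a jam of $(H,w,\theta\mu)$ with $\theta\le1$. By (2.2), $w^\top r\le-\sum_i\underline s^i\|r_T^i\|$. Using $\mu^ir_N^i\ge\|r^i_T\|$, we get

$$w^\top r=\bar u^\top r\ge\sum_i\big(r^i_N\bar u^i_N-\|r_T^i\|\|\bar u_T^i\|\big)\ge-c\sum_i\underline s^i\|r_T^i\|\ge c\,w^\top r .$$

Hence $w^\top r\ge0$, and the jam is not a wedge. ∎

The best $\underline s^i$ is given by one convex quadratic program per contact. For fixed $c$, the test is a second-order cone feasibility problem. For $c=0$ it reduces to $w\in\operatorname{Im}H+L^*$.

### 5.3 The disc among moving belts

**Proposition 5.3** (Index of the disc) *Consider the system of §2.2, with all $\Delta^i\ne0$ and $\mu\neq\cot\varphi$. Let $k$ be the number of nips. Then*

$$\operatorname{ind}\Sigma=\begin{cases}1&\text{if }\mu<\cot\varphi,\\ 1-k&\text{if }\mu>\cot\varphi.\end{cases}$$

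*For any fixed positive definite $M$, problem (1.1) is solvable for all $f$ if and only if this index is nonzero.*

*Proof.* For $\mu<\cot\varphi$, §2.2 shows that (W) holds. Now let $\mu>\cot\varphi$.

*Computation of the index.* Take $\Phi(v)=v$, and write $H^\top\xi_\mu=(F,\Gamma)$ for the resultant and the torque. Then $\varepsilon\Psi_\varepsilon=(\varepsilon x-F,\ \varepsilon\omega-\Gamma)$. The penetration $p$ depends only on $x$.

The torque $\Gamma$ is nonincreasing in $\omega$. So $\varepsilon\omega-\Gamma$ has a unique zero $\omega_\varepsilon(x)$, which is continuous in $x$. For $x$ in a bounded set, we have $\omega\Gamma\le0$ when $|\omega|$ is large, so $\omega_\varepsilon(x)$ is bounded uniformly in $\varepsilon$.

Deform the second component linearly into $\omega-\omega_\varepsilon(x)$. Then deform the argument $\omega$ of $F$ into $\omega_\varepsilon(x)$. Neither homotopy moves the zeros. By the product property, the index is the winding number of $\varepsilon x-F(x,\omega_\varepsilon(x))$ along the convex curve $\{p=\delta\}$.

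For small $\delta$, a point $x$ of this curve penetrates one side or two adjacent sides. Consider any $\omega$ with $\Gamma(x,\omega)=0$. If only side $i$ is penetrated, then $F=\delta e^i$. If sides $i$ and $i+1$ are penetrated, the slips of $u(v)+\xi_\mu(v)$ at these contacts differ by $\Delta^i+O(\delta)$. By (3.1), formulas (2.5) and (2.6) then apply to $\xi_\mu(v)$, where $\lambda,\lambda'$ are the penetrations and $\lambda^2+\lambda'^2=\delta^2$.

Thus $F$ has a single value $F_0(x)\ne0$ on $\{\omega:\Gamma(x,\omega)=0\}$. By compactness, $\varepsilon x-F(x,\omega_\varepsilon(x))\to-F_0(x)$ uniformly on the curve as $\varepsilon\to0$. In the plane, $F_0$ and $-F_0$ have the same winding number.

Around corner $i$, the vector $F_0$ goes from $\delta e^i$ to $\delta e^{i+1}$ and crosses the line $\mathbb Rg^i$ once, when $\lambda=\lambda'$. By (2.6), the crossing is on the negative half-line exactly when the corner is a nip. So $F_0$ turns by $2\varphi-2\pi$ at a nip and by $2\varphi$ at any other corner. The winding number is $1-k$.

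*Solvability.* Theorem 4.1 settles the case $k\ne1$. Suppose that corner $i$ is the only nip, and that solutions exist for $f=\eta\,(g^i,0)$ along a sequence $\eta\to+\infty$.

Since $x$ is bounded on $P$, we have $f^\top v=O(\eta)$. By (2.2) and Lemma 3.2(a),

$$v^\top Mv\le-f^\top v+\kappa\|w\|\,\|Mv+f\|,$$

so $\|v\|=O(\sqrt\eta)$. By Lemma 3.2(a) again, $r/\eta$ has a cluster point $\bar r\in L$, and $H^\top\bar r=(g^i,0)$.

Along a subsequence, either a single fixed contact $j$ carries $r$, or $x$ is a fixed corner $j$. In the first case, zero torque makes the resultant of $\bar r$ a nonnegative multiple of $e^j$, so it is not $g^i$. In the second case, the closed condition (2.5) passes to $\bar r$, whose resultant is therefore given by (2.6). For $j\ne i$, it lies in the cone generated by $e^j$ and $e^{j+1}$, which does not contain $g^i$. For $j=i$, it is never a positive multiple of $g^i$. Each case gives a contradiction. ∎

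To compare with (KP), take at a nip $i$ the self-stress with $\lambda=\lambda'=1$ and $\tau=-\tau'=\cot\varphi$. It satisfies $w^\top r=-\Delta^i\cot\varphi<0$.

- If $\mu>\cot\varphi$, this self-stress lies in $L$, so (KP) fails as soon as there is a nip. With two or more nips the index is negative, so (W) fails too. A solution still exists for every load, however large $\mu$ is.
- If $0<\mu<\cot\varphi$, add to it the self-stress $\mu^{-1}\cot\varphi\,(e^1,\dots,e^n)$. The sum lies in $L$ and has $w^\top r=(n\gamma/\mu-\Delta^i)\cot\varphi$. So whenever the belt speeds are not all equal, (KP) fails for small clearance, while (W) holds.

## Conclusion

Existence for the incremental friction problem does not require a condition on all the self-stresses in the friction cones. In the absence of wedges, the reactions of the compliant problem remain bounded and the system has an index. A nonzero index gives a solution for every positive definite mass matrix and every load. For systems without jams, a zero index gives an unsolvable linear problem once finitely many free contact points have been added.

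Two questions are left open. The converse is not proved for the null set of systems that have jams. We also give no efficient method for computing the index of a large system, beyond the sufficient tests of §5.1 and §5.2.
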